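# Dataset Forgery: When Training Data Proves Ownership

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset inference resolves model ownership by asking who holds the training data. This presumes that a thief who holds the model cannot manufacture a training set for it. Yet the thief can generate inputs, label them with the stolen model, and discard those on which the model is unsure. We prove that, with noise-free labels, forgery costs about as much labeled data as training. Consider a linear classification task with Gaussian inputs in $d$ dimensions and $n$ training examples, where $Cd\le n\le e^{cd}$. For *every* training algorithm whose output has at most $cd^2$ bits, an arbitrator who checks $\tilde O(n/d)$ labels defeats *every* thief with fewer than $cn$ examples of their own. For *every* classification task, the same arbitrator protects any interpolating model with error at least $\varepsilon$ that memorizes little about its inputs. Here a thief needs $\Omega(n/\log(1/\varepsilon))$ examples, and the logarithm cannot be removed. With noisy labels the owner's advantage can vanish. In least-squares regression, the price of forgery is $(2+o(1))\sqrt{nd}$ examples when $d\ll n\ll d^2$, and zero when $n\gg d^2$. Our guarantees hold against computationally unbounded thieves and need no watermark, commitment or timestamp.

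## 1 Introduction

Maini et al. (2021) proposed to settle ownership through an information asymmetry: the owner of a model has its training set, and a thief does not. Their test, *dataset inference* (DI), checks whether a suspect model treats a claimant's examples differently from fresh ones. In their analysis, only the owner presents data.

In a real dispute the thief can present data too. They can **(1)** draw inputs from the task distribution, **(2)** label them with the stolen model, and **(3)** select or modify the examples until they look like a training set. They can even **(4)** retrain on the result and exhibit an authentic training run. If both datasets pass DI, the arbitrator faces a second question: *can a real training set be told apart from the best forgery that can be made from the model?*

There is reason to doubt it. A good model labels almost every input correctly, and the thief chooses which inputs to submit. The arbitrator must therefore reject every possible selection while accepting the owner's random sample. Indeed, in the linear setting that Maini et al. analyze, forgery is exact and needs no data (§4).

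We show that the asymmetry is nevertheless real in broad settings. A genuine dataset rules out almost every labeling function while keeping the true one. A forgery must either rule out less or risk ruling out the truth. The arbitrator can measure the first failure and detect the second by checking a few labels.

We prove the following.

- **Every training algorithm.** For halfspaces with Gaussian inputs, no model of $cd^2$ bits lets a thief forge with fewer than $cn$ examples (Theorem 2). An accurate classifier takes only $O(d\log(n/d))$ bits.
- **Every task.** For any prior over labeling functions, forgery requires either nearly as much data as training or a model that memorizes its inputs (Theorem 3).
- **A sharp threshold under noise.** For least squares, we determine the number of examples a forger needs, including the leading constant (Theorem 4).

The results are information-theoretic, and we report no experiments. Proofs are in Appendix A.

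## 2 Related Work

**Dataset Inference.** Maini et al. (2021) analyze DI for one linear learner. Szyller et al. (2023) study its false positives and its evasion. Tracing attacks (Dwork et al., 2015) show that accurate estimates must correlate with their data. These works take the data presented to the test to be authentic.

**Counterclaims.** Craver et al. (1998) observed that a counterfeit original can deadlock a watermarking dispute, and Fan et al. (2019) carried this to neural networks. Liu et al. (2024) demonstrate false claims against ownership schemes, including DI. They assume an accuser with in-distribution data and leave the case without it open. Proof-of-learning (Jia et al., 2021) relies on the computational cost of producing a training record, and Thudi et al. (2022) show that different data can explain the same record. We know of no earlier lower bound on the labeled data that an arbitrary forger needs.

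**Sufficiency and Sample Amplification.** Regenerating a sample from a statistic is the subject of approximate sufficiency (Le Cam, 1964) and co-sufficient sampling (Barber and Janson, 2022). Theorem 1 applies these ideas directly. Theorem 4(c) is an instance of the second-order information loss studied by Efron (1975). Sample amplification (Axelrod et al., 2020; 2024) asks how far a sample can be enlarged undetectably. Our forger also holds a model trained on the full sample.

**Version Spaces and Memory Bounds.** Posterior sampling and the prior mass of version spaces were analyzed by Haussler et al. (1994). Quadratic memory bounds are known for streaming linear prediction (Dagan et al., 2019), and superlinear ones for convex optimization (Marsden et al., 2022). Our use of robustly independent vectors follows the spirit of the latter.

## 3 Threat Model and Definition of Dataset Forgery

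A *task* consists of an input distribution $\mu$ and a prior $\pi$ over labeling functions with $K\ge2$ classes. Nature draws $\theta\sim\pi$. The owner draws $X\sim\mu^n$, obtains $S=(X,\theta(X))$, and trains a model $f$ by a possibly randomized algorithm. The task and all algorithms are public. Logarithms are natural, and all maps are assumed measurable.

**Definition 1 ($(m,q)$-Thief).** A thief receives $f$ and $m$ fresh labeled examples $T$. They may also query $\theta$ at $q$ adaptively chosen inputs. They then output a list $S'$ of $n$ labeled examples. Their computation is unrestricted.

Since the thief knows $\mu$, they have unlimited unlabeled data. Since they hold $f$, they can fine-tune or distill it in any way.

**Definition 2 (Ownership Dispute).**

1. The arbitrator receives $f$, and receives $S$ and $S'$ in random order.
2. The arbitrator queries $\theta$ at no more than $r$ inputs.
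3. The arbitrator selects one dataset. The thief *wins* if it is $S'$.

## 4 Theoretical Motivation

We first record when no arbitrator can succeed.

**Lemma 1 (Good Forgeries Win).** *Suppose that the laws of $(\theta,f,S')$ and $(\theta,f,S)$ are within $\eta$ in total variation. Then the thief wins with probability at least $1/2-\eta$, even against an arbitrator who knows $\theta$.*

**Setup.** In the setting of Maini et al. (2021, §4), labels $y_i$ are uniform signs and $x_i=(y_iu,\xi_i)$, with $u$ fixed and $\xi_i\sim\mathcal N(0,\sigma^2I)$. The trained weights are $(w_1,w_2)=(nu,\sum_iy_i\xi_i)$.

**Theorem 1 (Failure of Arbitration).** *A thief with no labeled data wins with probability $1/2$ in each of the following cases.*

*(a) The task and learner are arbitrary, and $r=0$.*

*(b) The task and learner are those of Maini et al., and the arbitrator knows the data distribution exactly.*

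Some access to the ground truth is therefore necessary. Moreover, DI can detect the owner's data with probability close to one in a setting where the dispute is a coin flip.

## 5 Arbitration by Mass and Audit

For a labeled list $S^*$, let $V_k(S^*)$ be the set of labeling functions that contradict at most $k$ of its entries. Its *mass* is
$$M_k(S^*)=\pi(V_k(S^*)).$$
A smaller mass means a stronger claim about $\theta$. The arbitrator $\mathcal J_{k,r}$ has two steps.

**Comparing Masses.** Call the dataset with the smaller mass the *leader*, breaking ties arbitrarily.

**Auditing the Leader.** Check the labels of $r$ entries of the leader, drawn uniformly with replacement. Select the leader if all are correct, and the other dataset otherwise.

The owner always passes the audit. To win, the thief must therefore make at least as strong a claim as the owner and survive the audit. The arbitrator never inspects a model, so retraining on the forgery gains the thief nothing.

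## 6 Results

### 6.1 Every Training Algorithm

**Setup.** Inputs are $\mathcal N(0,I_d)$, the vector $\theta$ is uniform on the unit sphere, and labels are $\operatorname{sgn}\langle\theta,x\rangle$. Write $\rho=d/n$.

**Theorem 2 (Forgery Costs as Much as Training).** *There are absolute constants $c,C>0$ with the following property. Let $Cd\le n\le e^{cd}$ and $k=\lfloor cd/\log(e/\rho)\rfloor$. For every learner whose output has at most $cd^2$ bits, and every $(m,q)$-thief with $m\le cn$ and $q\le cd$,*
$$\mathbb P[\text{the thief wins against }\mathcal J_{k,r}]\le Ce^{-cd}+\exp\left(-\frac{c\,r\rho}{\log(e/\rho)}\right).$$

The learner may be a support vector machine, a neural network of the stated size, or an insider who selects $cd^2$ bits specifically to help the thief. In each case, stealing reduces the number of examples needed to produce a training set by at most a constant factor.

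**Some size limit is necessary.** When $n=O(d)$, a model of $O(d^2\log d)$ bits can store the dataset precisely enough for forgery (Appendix B).

**Why the bound is quadratic.** The classifiers consistent with $S$ form a small random polytope. Its location is cheap to describe, but its shape is not. We show that a fixed set of comparable mass overlaps it substantially with probability only $e^{-\Omega(d^2)}$, outside one exceptional event shared by all such sets. This survives a union bound over everything the thief could have learned.

### 6.2 Every Task

A learner *interpolates* if $f$ is a classifier with $f(X)=\theta(X)$. It *leaks at most $\ell$ nats about its inputs* if there is a distribution $\nu$ such that
$$\mathbb P[f\in\cdot\mid X]\le e^\ell\,\nu(\cdot)\quad\text{almost surely}.$$
Here $\theta$ is averaged out, so learning about $\theta$ is not itself counted as leakage. A random interpolator $f\sim\pi(\cdot\mid V_0(S))$ has $\ell=0$ on every task, because its law given $X$ is $\pi$. The best of $N$ random interpolators, under any criterion, has $\ell\le\log N$.

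Let $\operatorname{err}(f)=\mu\{x:f(x)\ne\theta(x)\}$.

**Theorem 3 (Forgery Requires Data or Memorization).** *Fix any task and any $\varepsilon\in(0,1]$. Put $L=\log(eK/\varepsilon)$ and $k=\lfloor n\varepsilon/(64L)\rfloor$. Suppose that the learner interpolates and leaks at most $\ell$ nats about its inputs. For every $(m,q)$-thief with*
$$m\le\frac n{15L}\qquad\text{and}\qquad \ell+q\log K\le\frac{n\varepsilon}8,$$
*we have*
$$\mathbb P[\text{the thief wins against }\mathcal J_{k,r}\text{ and }\operatorname{err}(f)\ge\varepsilon]\le3e^{-n\varepsilon/(16L)}+e^{-r\varepsilon/(64L)}.$$

The prior may be any distribution over networks of any architecture. A condition on the error is needed because a perfect model labels new datasets perfectly. For fixed confidence, the bound on $m$ is optimal up to a constant factor (Appendix B).

**Example.** Take $10^8$ examples, ten classes, and a random interpolator. Give the thief a million labeled examples, and let the arbitrator check 40,000 labels. The probability that the model has error at least 5% and the thief wins is below 1%. The same number of checks suffices for every larger dataset.

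### 6.3 Noisy Labels

**Setup.** Let $\theta,x\sim\mathcal N(0,I_d)$ and $y=\langle\theta,x\rangle+\mathcal N(0,1)$. Write $\hat\theta$ for the owner's least-squares solution. The thief has $m$ examples and makes no queries. To isolate the information in the datasets, we let the arbitrator know $\theta$.

**Theorem 4 (Price of Forgery under Noise).** *Fix $\kappa\in(0,1)$, and let $d\to\infty$ with $d/n\to0$.*

*(a) Suppose that $n=o(d^2)$ and $m\le(2-\kappa)\sqrt{nd}$. There is an arbitrator against which every thief wins with probability $o(1)$. This holds even if $f$ consists of $\hat\theta$ and any $o(d^2)$ further bits computed from $S$.*

*(b) Suppose that $f=\hat\theta$ and $m\ge(2+\kappa)\sqrt{nd}$. There is a thief who wins against every arbitrator with probability at least $1/2-o(1)$.*

*(c) Suppose that $f=\hat\theta$ and $m=0$. There is a thief who wins against every arbitrator with probability at least*
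$$\frac12-\sqrt{\frac{d(d+1)}{4(n-d-1)}}.$$

The threshold comes from the spectrum of the owner's Gram matrix, whose top eigenvalues are about $n+2\sqrt{nd}$. The owner can name directions in which the model has this much precision. A thief can reach precision only about $n+m$.

## 7 Discussion and Conclusion

DI links a dataset to a model. Resolving ownership also requires that the dataset be hard to fabricate, and Theorem 1 shows that this is a separate property. With noise-free labels, it holds for every learner of subquadratic size on halfspaces, and for low-leakage interpolators on every task. With noise, it holds for least squares only until the model becomes an approximately sufficient statistic.

Our guarantees have limits. They average over a prior known to the arbitrator, and we give no efficient algorithm for computing masses. They do not exclude a rival who already owns as much real data as the owner. Efficient arbitration remains open, as does extending Theorem 2 to nonlinear labeling functions.

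# Appendix

## A Proofs

### A.1 Preliminaries

We use the following standard facts.

- **(P1)** For an absolute constant $C_1$, any $C_1d$ or more i.i.d. points in $\mathbb R^{d-1}$ hit every halfspace of probability at least $0.15$, except with probability $e^{-d}$ (Blumer et al., 1989).
- **(P2)** For $n\ge d\ge2$, a set of $n$ hyperplanes through the origin cuts $\mathbb R^d$ into at most $2(en/(d-1))^{d-1}$ open cells (Cover, 1965). Homogeneous halfspaces label $m$ points in at most $(m+1)^d$ ways (Sauer's lemma).
- **(P3)** An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+z$, except with probability $e^{-z^2/2}$. If $N\ge d$, its least singular value is at least $\sqrt N-\sqrt d-z$, with the same exceptional probability (Davidson and Szarek, 2001).
- **(P4)** Let $W=X^\top X$ for an $n\times d$ standard Gaussian matrix $X$. If $d\to\infty$ and $d/n\to0$, the spectral distribution of $(W-nI)/\sqrt{nd}$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).
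- **(P5)** For a centered Gaussian vector $Z$ and a fixed vector $a$, the norm $\|Z+a\|$ stochastically dominates $\|Z\|$ (Anderson, 1955).

**Notation.** For classification, write $V=V_0(S)$ and $v=\pi(V)$. Almost surely $v>0$, and given $(S,f)$ the law of $\theta$ is $\pi(\cdot\mid V)$.

Let $X_T$ be the thief's inputs and $\omega$ their coins. Once these are fixed, $S'$ is a function of $f$, the labels $y$ of $X_T$, and the query answers $a\in[K]^q$. Extend this function arbitrarily to impossible arguments, and put
$$U_{f,y,a}=V_k(S').$$
We write $U$ for the set that actually occurs. Finally, let
$$N_k=\sum_{j\le k}\binom nj(K-1)^j.$$
Then $N_0=1$, and $N_k\le(eKn/k)^k$ for $1\le k\le n$.

**Lemma 2 (Reduction).** *Fix $t>0$. Outside an event of probability at most $N_ke^{-t}+e^{-r(k+1)/n}$, a win for the thief against $\mathcal J_{k,r}$ implies*
$$\theta\in U\quad\text{and}\quad\pi(U)\le e^tv.\tag{1}$$

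*Proof.* Given $X$, the label vector $z$ has probability $M_0(X,z)$. Hence
$$\mathbb E[M_k(S)/v\mid X]\le\sum_zM_k(X,z)=N_k.$$
By Markov's inequality, $M_k(S)\le e^tv$ except with probability $N_ke^{-t}$. A winning thief must be the leader, so $\pi(U)\le M_k(S)$. If $\theta\notin U$, at least $k+1$ entries of $S'$ are wrong. The audit then misses all of them with probability at most $e^{-r(k+1)/n}$. ∎

### A.2 Failure of Arbitration (Lemma 1 and Theorem 1)

**Lemma 1.** Given $(\theta,f)$, the datasets $S$ and $S'$ are independent. Replacing $S'$ by a conditionally independent copy of $S$ therefore changes the law of $(\theta,f,S,S')$ by at most $\eta$. After this replacement the two datasets are exchangeable given $(\theta,f)$, so each is selected with probability $1/2$.

**Theorem 1(a).** The thief samples $S'$ from the conditional law of $S$ given $f$. The two datasets are then exchangeable given $f$, and the arbitrator sees nothing else.

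**Theorem 1(b).** The thief draws uniform signs $y_i'$ and independent vectors $\zeta_i\sim\mathcal N(0,\sigma^2I)$, with average $\bar\zeta$. They output
$$x_i'=y_i'\left(\frac{w_1}n,\ \frac{w_2}n+\zeta_i-\bar\zeta\right).$$
The vectors $y_i\xi_i$ are i.i.d. Gaussian and independent of the labels. Their deviations from their average are independent of that average. So $S'$ has exactly the conditional law of $S$ given $(u,w_1,w_2)$, and the argument of Lemma 1 applies with $\eta=0$. ∎

### A.3 Forgery Costs as Much as Training (Theorem 2)

By increasing $C$, we may assume that $d$ exceeds any fixed constant. The constant $c$ is chosen last. Put $D=d-1$.

**Coordinates.** Condition on $\theta$. For each training example, define
$$b_i=|\langle\theta,x_i\rangle|/\rho,\qquad g_i=y_i\bigl(x_i-\langle\theta,x_i\rangle\theta\bigr).$$
The $g_i$ are i.i.d. standard Gaussians in $\theta^\perp$, independent of the $b_i$.

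Identify $u\in\theta^\perp$ with the unit vector in direction $\theta+\rho u$. This classifier is consistent with example $i$ only if $b_i+\langle g_i,u\rangle\ge0$. In these coordinates, $\pi$ has density
$$\frac{\rho^D(1+\rho^2\|u\|^2)^{-d/2}}{|\mathbb S^{d-1}|}\le\frac{\rho^D}{\operatorname{vol}(B_2^D)}.\tag{2}$$

**Step 1: Typical datasets.** There is an absolute constant $R\ge1$ such that, for $n\ge Rd$, the following hold except with probability $e^{-\Omega(d)}$.

1. The set $V$ lies in the cap $\mathcal C=\{u:\|u\|\le R\}$.
2. Its mass satisfies $v\ge(\rho/15)^D$.
3. At least $k_0=\lceil d/4\rceil$ indices have $b_i\le1$. The matrix $G$ whose rows are the first $k_0$ corresponding vectors $g_i$ satisfies $\|G\|\le3\sqrt d$.

Property 1 is the known $O(d/n)$ error bound for consistent halfspaces (see Balcan and Long, 2013). We include a short proof.

For $z\rho\le1$, we have $\mathbb P[b_i\le z]\ge0.48z\rho$. By a Chernoff bound, at least $Rd/5$ indices have $b_i\le R$, except with probability $e^{-\Omega(d)}$. Take $R\ge5C_1$. Let $\Phi$ be the standard normal distribution function. Since $\Phi(-1)>0.15$, (P1) shows that, except with probability $e^{-d}$, every unit $w\in\theta^\perp$ has $\langle g_i,w\rangle<-1$ for one of these indices. This excludes every $u$ with $\|u\|\ge R$. It also excludes every classifier $h\neq-\theta$ with $\langle h,\theta\rangle\le0$, and $-\theta$ is inconsistent almost surely.

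For property 2, (P2) shows that the cells of mass below $(D/(e^2n))^D$ have total mass at most $2e^{-D}$. Also $D/(e^2n)\ge\rho/15$. Property 3 follows from a Chernoff bound and (P3).

**Step 2: A fixed set barely meets $V$.** This is the main estimate.

**Lemma 3.** *There is an absolute constant $\gamma\in(0,1/100)$ with the following property for large $d$. Fix $b\in[0,1]^{k_0}$ and a set $E\subseteq\mathcal C$ with $\pi(E)\ge(\rho/45)^D$. Let $\pi_E=\pi(\cdot\mid E)$. For a $k_0\times D$ standard Gaussian matrix $G$,*
$$\mathbb P\Bigl[\|G\|\le3\sqrt d\ \text{ and }\ \pi_E\{u:b+Gu\ge0\}>e^{-\gamma d}\Bigr]\le e^{-\gamma d^2}.$$

*Proof.* Put $A=1+9R$, and define $\sigma$ by $45\sqrt{2R\sigma}=1/e$. Choose $\lambda\in(0,1/2]$ small enough that
$$\Phi\bigl(A/\sigma+\Phi^{-1}(e^\lambda-1)\bigr)\le1/16.$$
Define
$$\psi(z)=\begin{cases}0,&z<0,\\ e^\lambda,&0\le z\le A,\\1,&z>A.\end{cases}$$

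*A one-dimensional bound.* We claim that every Gaussian $Z$ with standard deviation $s\ge\sigma$, whatever its mean, satisfies
$$\mathbb E\psi(Z)\le e^{\lambda/8}.\tag{3}$$
Indeed,
$$\mathbb E\psi(Z)=1-\mathbb P[Z<0]+(e^\lambda-1)\,\mathbb P[0\le Z\le A].$$
If $\mathbb P[Z<0]\ge e^\lambda-1$, this is at most one. Otherwise
$$\mathbb P[Z\le A]=\Phi\bigl(A/s+\Phi^{-1}(\mathbb P[Z<0])\bigr)\le1/16,$$
and then $\mathbb E\psi(Z)\le1+\lambda/8$. This proves (3).

*Robust independence.* Draw $u_1,\dots,u_J$ independently from $\pi_E$, where $J=\lfloor D/2\rfloor$. Call an index $l$ *bad* if $u_l$ is within distance $\sigma$ of the span of its predecessors.

Consider a subspace of dimension $j\le D/2$. The points of $\mathcal C$ within distance $\sigma$ of it lie in a product of a $j$-dimensional ball of radius $R$ and a $(D-j)$-dimensional ball of radius $\sigma$. A product of two unit balls lies in a ball of radius $\sqrt2$. By (2), these points have mass at most
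$$\rho^D2^{D/2}R^j\sigma^{D-j}\le\bigl(\rho\sqrt{2R\sigma}\bigr)^D\le e^{-D}\pi(E).$$
So each index is bad with conditional probability at most $e^{-D}$. The number $N_{\rm bad}$ of bad indices therefore satisfies
$$\mathbb Ee^{\lambda k_0N_{\rm bad}}\le(1+e^{\lambda k_0-D})^J\le2^J.\tag{4}$$

*A high moment.* Fix $u_1,\dots,u_J$ and a row $g_i$. Given its inner products with $u_1,\dots,u_{l-1}$, the variable $\langle g_i,u_l\rangle$ is Gaussian. Its standard deviation is the distance from $u_l$ to their span. Use (3) at good indices and $\psi\le e^\lambda$ at bad ones to obtain
$$\mathbb E_{g_i}\prod_{l=1}^J\psi(b_i+\langle g_i,u_l\rangle)\le e^{\lambda J/8+\lambda N_{\rm bad}}.$$
Now set
$$Z(G)=\int\prod_{i=1}^{k_0}\psi(b_i+\langle g_i,u\rangle)\,\pi_E(du).$$
Independence of the rows, Fubini's theorem and (4) give
$$\mathbb EZ(G)^J\le\bigl(2e^{\lambda k_0/8}\bigr)^J.\tag{5}$$

*Conclusion.* Suppose that $\|G\|\le3\sqrt d$ and $u\in\mathcal C$. At most $d/9\le k_0/2$ coordinates of $Gu$ exceed $9R$. Hence at least $k_0/2$ coordinates of $b+Gu$ are at most $A$, and
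$$Z(G)\ge e^{\lambda k_0/2}\,\pi_E\{u:b+Gu\ge0\}.$$
If the last factor exceeds $e^{-\lambda k_0/8}$, then $Z(G)>e^{3\lambda k_0/8}$. By (5) and Markov's inequality, this has probability at most $(2e^{-\lambda k_0/4})^J$. The lemma follows with $\gamma=\lambda/100$. ∎

**Step 3: All forgeries at once.** Fix $(X_T,\omega)$, which is independent of $(\theta,X)$. Let $\mathcal U$ contain the sets $U_{f,y,a}$ for all values of $f$, all labelings $y$ of $X_T$ by a homogeneous halfspace, and all $a$. By (P2),
$$|\mathcal U|\le2^{cd^2}(n+1)^d2^{cd}\le e^{4cd^2}.$$
Let $\mathcal E$ be the event that
$$\pi(V\cap U')\le e^{-\gamma d}\max\{\pi(U'),v\}\quad\text{for every }U'\in\mathcal U.\tag{6}$$

We claim that $\mathbb P[\mathcal E^c]\le e^{-\Omega(d)}$ when $c\le\gamma/8$. Condition on $\theta$ and all the $b_i$. This fixes each set $E=U'\cap\mathcal C$ and leaves $G$ standard Gaussian. On the event of Step 1, we have $V\cap U'=V\cap E$.

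If $\pi(E)<(\rho/45)^D$, property 2 gives $\pi(E)\le3^{-D}v$, which implies the inequality in (6). For the remaining sets, Lemma 3 and a union bound give failure probability at most $e^{(4c-\gamma)d^2}$. This proves the claim.

**Step 4: The thief's labels lie in a short list.** Put $t=\gamma d/4$. Let $h_0$ be the normalized centroid of $V$, which is a function of $S$. For each input $x'_j$ of $X_T$, set
$$s_j=|\langle h_0,x'_j\rangle|/\rho,\qquad p_j=\tfrac12e^{-s_j}.$$
Let $Q$ be the law of the label vector obtained by flipping the $j$th label of $h_0$ with probability $p_j$, independently over $j$. Let $\mathcal L$ consist of the halfspace labelings $y$ of $X_T$ with $Q(y)\ge e^{-t}$. Then $|\mathcal L|\le e^t$, and $\mathcal L$ depends only on $(S,X_T)$.

Fix $(\theta,S)$ satisfying property 1. The angle between $\theta$ and $h_0$ has tangent at most $R\rho$. Given $s_j$, the two classifiers therefore disagree on $x'_j$ with probability at most
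$$\Phi(-s_j/R)\le\tfrac12e^{-s_j^2/(2R^2)}.$$
The density of $s_j$ is at most $\rho$. So, for an absolute constant $C_2$,
$$\mathbb E\frac1{Q(\theta(X_T))}\le\prod_{j=1}^m\mathbb E\left[1+e^{-s_j}+e^{s_j-s_j^2/(2R^2)}\right]\le e^{C_2m\rho}\le e^{C_2cd}.$$
If $C_2c\le\gamma/8$, Markov's inequality shows that $\theta(X_T)\in\mathcal L$ except with probability $e^{-\gamma d/8}$.

**Step 5: Conclusion.** Condition on $(S,f,X_T,\omega)$. This determines $\mathcal E$ and $\mathcal L$, and leaves $\theta\sim\pi(\cdot\mid V)$. On $\mathcal E$, the conditional probability that (1) holds and $\theta(X_T)\in\mathcal L$ is at most
$$\sum_{y\in\mathcal L}\sum_a\mathbf 1\bigl[\pi(U_{f,y,a})\le e^tv\bigr]\,\frac{\pi(V\cap U_{f,y,a})}v\le2^qe^{2t-\gamma d}\le e^{-3\gamma d/8}.$$
Together with Steps 1, 3 and 4, this shows that (1) has probability $e^{-\Omega(d)}$.

Our choice of $k$ gives $\log N_k\le c(2+\log(1/c))d$, which is at most $t/2$ for small $c$. Also $(k+1)/n\ge c\rho/\log(e/\rho)$. Lemma 2 now proves the theorem. ∎

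### A.4 Forgery Requires Data or Memorization (Theorem 3)

Put $t=n\varepsilon/8$ and $\Delta=\operatorname{err}(f)$. Since $L\ge\log(2e)$, we have $\log(64L)\le3L$. The function $z\log(eK/z)$ increases on $(0,1]$, so
$$\log N_k\le\frac{n\varepsilon}{64L}\bigl(L+\log(64L)\bigr)\le\frac{n\varepsilon}{16}.$$
The exceptional probability in Lemma 2 is thus at most $e^{-n\varepsilon/16}+e^{-r\varepsilon/(64L)}$.

**The thief sees few errors.** For a labeling $y$ of $X_T$, let $j(y)$ count its disagreements with $f$. Given $(\theta,f)$, the count $j(\theta(X_T))$ is $\operatorname{Bin}(m,\Delta)$. Put $z=n\Delta/(2L)$. For $\Delta\ge\varepsilon$,
$$\mathbb P\bigl[j(\theta(X_T))>z\mid\theta,f\bigr]\le\left(\frac{em\Delta}z\right)^z\le\left(\frac{2e}{15}\right)^z\le e^{-n\varepsilon/(2L)}.\tag{7}$$
It remains to bound the event $F$ that (1) holds, $\Delta\ge\varepsilon$, and $j(\theta(X_T))\le n\Delta/(2L)$.

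**Change of measure.** Interpolation gives $S=(X,f(X))$. The joint law of $(X,f,\theta)$ is therefore
$$\mu^n(dX)\;\mathbb P[df\mid X]\;\frac{\mathbf 1[\theta(X)=f(X)]}{v}\,\pi(d\theta).$$
Bound $\mathbb P[df\mid X]$ by $e^\ell\nu(df)$. Sets $U_{f,y,a}$ of mass zero contribute nothing. For the others, (1) gives $1/v\le e^t/\pi(U_{f,y,a})$.

After these substitutions, only the indicator depends on $X$. It integrates to $(1-\Delta)^n$. On $F$, with $y=\theta(X_T)$,
$$(1-\Delta)^n\le e^{-n\varepsilon/2}e^{-Lj(y)}.$$
Summing over all $y$ and $a$ yields
$$\mathbb P[F]\le e^{\ell+t-n\varepsilon/2}\;\mathbb E_{X_T,\omega}\int\nu(df)\sum_{y,a}e^{-Lj(y)}\int\frac{\mathbf 1[\theta\in U_{f,y,a}]}{\pi(U_{f,y,a})}\,\pi(d\theta).$$
The innermost integral is one. Moreover,
$$\sum_ye^{-Lj(y)}=\bigl(1+(K-1)e^{-L}\bigr)^m\le e^{m\varepsilon/e}.$$
Consequently
$$\mathbb P[F]\le\exp\left(\ell+q\log K+t-\frac{n\varepsilon}2+\frac{m\varepsilon}e\right)\le e^{-n\varepsilon/5}.$$
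Adding (7) and the exceptional probability of Lemma 2 proves the theorem. ∎

### A.5 Price of Forgery under Noise (Theorem 4)

Let $W=X^\top X$, let $W_T=X_T^\top X_T$, and put $\delta=\theta-\hat\theta$. Given $(\theta,X)$, we have $\delta\sim\mathcal N(0,W^{-1})$.

#### Part (a)

**The arbitrator.** By (P4), there is $\beta=\beta(\kappa)>0$ such that, for $j=\lceil\beta d\rceil$, the $j$th largest eigenvalue of $W$ is at least
$$n_1=n+(2-\kappa/4)\sqrt{nd}$$
with probability $1-o(1)$.

For each submitted dataset, the arbitrator computes a least-squares solution $\theta^*$ and the projection $\Pi^*$ onto $j$ top eigenvectors of its Gram matrix. The dataset with the smaller score $\|\Pi^*(\theta-\theta^*)\|^2$ wins.

On the event above, the owner's score is stochastically dominated by $\chi^2_j/n_1$. It is therefore at most
$$j/n_1+O_P(\sqrt d/n).\tag{8}$$

**The thief cannot find the top eigenspace.** Let $\Pi'$ be the thief's projection, a function of $(f,T,\omega)$. By (P3), $(n/2)I\preceq W\preceq2nI$ with probability $1-o(1)$. On this event, the density of $\hat\theta$ given $(\theta,X)$ is at most $2^d$ times that of $\mathcal N(\theta,2I/n)$. The conditional law of the further bits is at most $e^{o(d^2)}$ times the uniform law.

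On this event, the joint law of $(\theta,X,f,T,\omega)$ is thus at most $e^{o(d^2)}$ times a law under which $X$ is independent of everything else. Under that law, $\operatorname{tr}(\Pi'W)\sim\chi^2_{nj}$. Using $\mathbb P[\chi_N^2>N(1+\eta)]\le e^{-N\eta^2/8}$ for $0\le\eta\le1$, we obtain
$$\mathbb P\left[\operatorname{tr}(\Pi'W)>j\left(n+\tfrac\kappa8\sqrt{nd}\right)\right]\le o(1)+e^{o(d^2)-\kappa^2jd/512}=o(1).$$

Also by (P3), with probability $1-o(1)$,
$$\|W_T\|\le(\sqrt m+2\sqrt d)^2\le(2-\kappa+o(1))\sqrt{nd}.$$
Put $\Lambda=I+W+W_T$. With probability $1-o(1)$, we then have $\Lambda\succeq(n/2)I$ and
$$\operatorname{tr}(\Pi'\Lambda)\le jn_2,\qquad n_2=n+(2-3\kappa/4)\sqrt{nd}.$$

**The thief's score.** Given $(S,T,f,\omega)$, the vector $\theta$ is Gaussian with covariance $\Lambda^{-1}$. By (P5), the thief's score stochastically dominates $\|\Pi'Z\|^2$, where $Z\sim\mathcal N(0,\Lambda^{-1})$. This variable has variance at most $8j/n^2$. By Cauchy–Schwarz, its mean satisfies
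$$\operatorname{tr}(\Pi'\Lambda^{-1})\ge\frac{j^2}{\operatorname{tr}(\Pi'\Lambda)}\ge\frac j{n_2}.$$
So the thief's score is at least $j/n_2-O_P(\sqrt d/n)$.

The gap $j/n_2-j/n_1$ has order $(d/n)^{3/2}$. This dominates $\sqrt d/n$ because $n=o(d^2)$. Comparing with (8) proves part (a).

#### Parts (b) and (c)

**It suffices to forge the Gram matrix.** Given $(\theta,W,\hat\theta)$, the real dataset has the law of
$$X=OW^{1/2},\qquad y=X\hat\theta+(I-OO^\top)\zeta,$$
where $O$ is a uniform $n\times d$ matrix with orthonormal columns and $\zeta\sim\mathcal N(0,I_n)$ is independent of it. This recipe does not involve $\theta$. By Lemma 1, it is enough to produce $W'$ such that, given $\theta$, the pair $(\delta,W')$ is close in law to $(\delta,W)$.

Put $s=n-d-1$. Each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_{s+2}$, with mean $1/s$ and variance $2/(s^2(s-2))$. Hence
$$\mathbb E\operatorname{tr}W^{-1}=d/s,\qquad\operatorname{tr}W^{-1}=d/s+O_P(dn^{-3/2}).\tag{9}$$

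**Part (c).** Let $W'$ be an independent copy of $W$. By (9) and the concavity of $\log\det$,
$$I(\delta;W)\le\mathbb E\,\mathrm{KL}\bigl(\mathcal N(0,W^{-1})\,\|\,\mathcal N(0,I/s)\bigr)=\tfrac12\mathbb E\log\det(W/s)\le\frac{d(d+1)}{2s}.$$
Pinsker's inequality gives the stated bound.

**Part (b): Estimating the model's error.** Put
$$m_0=(2+\kappa/2)\sqrt{nd},\qquad s_1=s+m_0,\qquad\tau=1/s-1/s_1.$$
Then $d\ll m_0\ll n$ and $\tau\sim m_0/n^2$.

By (P3), $W_T\succeq m_0I$ with probability $1-o(1)$. On this event the thief takes their own least-squares solution, adds independent $\mathcal N(0,I/m_0-W_T^{-1})$ noise, and subtracts $\hat\theta$. The result is $u=\delta+\mathcal N(0,I/m_0)$, with noise independent of $\delta$. Set $\hat\delta=m_0u/s_1$.

Integrating the $\mathcal N(0,W^{-1})$ density against the Wishart density shows that $\delta$ has density proportional to $(1+\|\delta\|^2)^{-(n+1)/2}$. So $\delta$ has the law of $g/\sqrt\chi$, for independent $g\sim\mathcal N(0,I_d)$ and $\chi\sim\chi^2_{s+2}$. By convexity,
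$$\mathrm{KL}\bigl(\operatorname{law}(\delta)\,\|\,\mathcal N(0,I/s)\bigr)\le\tfrac d2\,\mathbb E\bigl[s/\chi-1+\log(\chi/s)\bigr]\le d/s=o(1).$$
At a cost of $o(1)$ in total variation, we may therefore analyze the thief with $\delta\sim\mathcal N(0,I/s)$. In that case
$$\delta=\hat\delta+\xi,\qquad\hat\delta\sim\mathcal N(0,\tau I),\qquad\xi\sim\mathcal N(0,I/s_1),$$
with $\hat\delta$ and $\xi$ independent.

**Part (b): Aligning a Gram matrix with the error.** The thief draws an independent copy $W^\circ$ of $W$, and then draws
$$z^\circ\sim\mathcal N(0,\Gamma),\qquad\Gamma=\bigl((W^\circ)^{-1}-I/s_1\bigr)_+,$$
where the subscript denotes the positive part.

Apply (P3) with deviation $\kappa\sqrt d/8$. With probability $1-o(1)$, we have $W^\circ\prec s_1I$ and $\|\Gamma\|=O(m_0/n^2)$. On this event, taking the positive part has no effect.

The thief picks a uniformly random orthogonal map $H$ that sends the direction of $z^\circ$ to that of $\hat\delta$, using a fixed direction if $z^\circ=0$. They set
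$$W'=HW^\circ H^\top,\qquad z=Hz^\circ.$$
The direction of $\hat\delta$ is uniform and independent of $(W^\circ,z^\circ)$. So $H$ is Haar distributed and independent of that pair. By rotational invariance, $(W',z)$ has the law of $(W^\circ,z^\circ)$.

The vector $\xi$ is independent of $(\hat\delta,W',z)$. It follows that $(z+\xi,W')$ is within $o(1)$ of the real pair $(\delta,W)$ in total variation. The forged pair is $(\hat\delta+\xi,W')$. Since $z$ and $\hat\delta$ point in the same direction, the total variation between $(z+\xi,W')$ and the forged pair is at most
$$\mathbb E\min\Bigl\{1,\ \sqrt{s_1}\,\bigl|\|z\|-\|\hat\delta\|\bigr|\Bigr\}.\tag{10}$$

Any $Z\sim\mathcal N(0,\Sigma)$ satisfies $\mathbb E(\|Z\|-\sqrt{\operatorname{tr}\Sigma})^2\le2\|\Sigma\|$. By (9), $\operatorname{tr}\Gamma=d\tau+O_P(dn^{-3/2})$. Therefore
$$\sqrt{s_1}\,\bigl|\|z\|-\|\hat\delta\|\bigr|=O_P\Bigl(\sqrt{m_0/n}+\sqrt{d/m_0}\Bigr)=o_P(1).$$
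So (10) tends to zero, which proves part (b). ∎

## B Tightness

**Model size in Theorem 2.** Let $n=O(d)$. Suppose that the model stores every label and the cell of every input in a grid of width $d^{-3}$ on $[-d,d]^d$. This takes $O(d^2\log d)$ bits. The thief resamples each input from $\mu$ conditioned on its cell, and keeps the stored label.

With probability $1-o(1)$, all inputs lie in the grid and the hyperplane $\theta^\perp$ meets none of their cells. In that case $S'$ has exactly the conditional law of $S$ given $(\theta,f)$. By Lemma 1, the thief wins with probability at least $1/2-o(1)$.

**The logarithm in Theorem 3.** Let $\mu$ be uniform on $N$ points, let $\pi$ be uniform on all binary labelings, and let $f$ be a random interpolator. Fix a large constant $b$, take $n=\lceil N\log(N/b)\rceil$, and let $N\to\infty$.

The number of points missing from $S$ converges in law to $\operatorname{Poisson}(b)$, and $f$ errs on each independently with probability $1/2$. For $\varepsilon=b/(4N)$, we thus have $\operatorname{err}(f)\ge\varepsilon$ with probability at least $1-e^{-b/16}-o(1)$. Also $n\varepsilon/L\to b/4$.

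Give the thief
$$m=\lceil N\log(100b)\rceil=O\left(\frac{n\log b}L\right)$$
examples, and let $\tilde\theta$ be $f$ corrected on them. Then
$$\mathbb P[\tilde\theta\ne\theta]\le\frac b2\,e^{-m/N}\le\frac1{200}.$$
The thief samples $S'$ from the conditional law of $S$ given $f$ and $\theta=\tilde\theta$. By Lemma 1, they win with probability at least $0.495$ against every arbitrator. So the bound $m\le n/(15L)$ can be improved by at most a factor that depends on the confidence level.
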